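\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{d^{\downarrow}}
\newcommand{\Nd}{N^{\downarrow}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{\bf Algebraic connectivity of layered path graphs\\ via a single test vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Yoshise and Yamamoto on layered path graphs.
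Assume that, for any two adjacent nodes of a layer, each has at most one neighbor in the layer above that the other lacks.
The theorem states that the algebraic connectivity is then less than one exactly when some node other than the leader has no neighbor in the layer above.
We derive both implications from one quadratic form, the harder one by evaluating it at one explicit vector.
Under the same assumption, a second vector shows that an algebraic connectivity less than one is at most $14/15$.
\end{abstract}

\section{Introduction}

The speed at which a network of agents reaches consensus is governed by the second smallest eigenvalue of its Laplacian, the algebraic connectivity \cite{fiedler,olfati}.
When the agents follow a leader, the relevant quantity is the smallest eigenvalue of a grounded Laplacian.
For undirected networks, this eigenvalue is at least the minimum number of leaders adjacent to a follower \cite{robust,platoon}, and upper bounds come from Rayleigh quotients of indicator vectors \cite{grounded}.

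Here we consider the layered path graphs of Yoshise and Yamamoto \cite{yy}, which model robots moving in rows behind a leader.
Their main result \cite[Theorem~12]{yy} says that, under a condition on adjacent nodes of a row, the algebraic connectivity is below one precisely when some follower has no link from the preceding row.
It thereby identifies which robots can leave such a formation without lowering this eigenvalue.
Their proof, the only one we know of, first passes to weighted cones over the layers.
One implication then uses the matrix-tree theorem.
The other uses a strict eigenvalue inequality for tridiagonal matrices, proved by induction, followed by determinant computations for four patterns of degrees \cite[Lemmas~9 and~10]{yy}.

\subsection*{Contribution}
We prove the full theorem without cones, spanning trees, induction or a list of patterns.
The new step is the test vector
\[
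(\dots,\ \eps,\ 1+\eps,\ 2+\eps,\ 1+\eps,\ \eps,\ \dots),
\]
centered at a follower with no link from above.
It settles the harder implication in one inequality, wherever the follower lies on its path.
As a separate addition, we show that under the hypotheses of the theorem the algebraic connectivity never lies strictly between $14/15$ and $1$.

We take from \cite{yy} the block triangular form of the Laplacian and the bound on the from-above degrees of that follower's neighbors; both are proved again below.
The easier implication is the argument behind the lower bound in \cite{robust,platoon}.
Tent-shaped and exponentially decaying test vectors are standard in the study of Schr\"odinger operators, as is perturbing a vector of zero energy; see, e.g., \cite{dhks} for variational arguments in the discrete setting.

\subsection*{Paper organization}
Section~\ref{sec:prelim} fixes notation and recalls the Rayleigh principle.
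Section~\ref{sec:results} contains the proofs.
Two examples in Section~\ref{sec:examples} explain the choice of test vector and the need for the hypothesis, and Section~\ref{sec:conclusions} is a brief summary.

\section{Preliminaries}\label{sec:prelim}

We write $\#A$ for the size of a finite set $A$ and $\|x\|$ for the Euclidean norm of $x\in\R^A$.
The eigenvalues $\lambda_1(M),\lambda_2(M),\dots$ of a square matrix $M$ are listed with algebraic multiplicity, in order of nondecreasing real part.

All digraphs $G$ are finite, unweighted and loopless, with node set $V(G)$ and edge set $E(G)\subseteq V(G)\times V(G)$.
The edge $(w,u)$ points from $w$ to $u$.
A digraph is \emph{undirected} if the reverse of every edge is an edge.
A \emph{path graph} is an undirected graph of the form $v_1\leftrightarrow\dots\leftrightarrow v_n$, where $n=1$ is allowed.
The \emph{Laplacian} $L_G$ is given by
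\[
(L_Gx)_u=\sum_{w:\,(w,u)\in E(G)}(x_u-x_w),
\]
and $\lambda_2(L_G)$ is the \emph{algebraic connectivity}.
If $G$ is undirected, then $L_G$ is symmetric and $x^\top L_Gx$ is the sum of $(x_u-x_w)^2$ over the unordered adjacent pairs $\{u,w\}$.

We need one textbook result.

\begin{fact}[Rayleigh principle {\cite[Section~4.2]{hj}}]\label{rayleigh}
A real symmetric matrix $M$ has real eigenvalues, and
\[
\lambda_1(M)=\min_{x\neq0}\frac{x^\top Mx}{\|x\|^2}.
\]
\end{fact}

\section{Results}\label{sec:results}

After recalling the definitions of \cite{yy}, we express the algebraic connectivity through a quadratic form in Lemma~\ref{form}.
We then specialize to layers made of paths and prove the main result, Theorem~\ref{main}.

\subsection{Layered graphs}

\begin{defin}[Layered graph]
Let the nodes of a digraph $G$ be split into $m$ disjoint sets, inducing subgraphs $G_1,\dots,G_m$.
We call $G$ a \emph{layered graph} with \emph{layers} $(G_i)_{1\leq i\leq m}$ if every edge that is not inside a layer points from some $G_i$ to $G_{i+1}$.
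\end{defin}

\begin{defin}[Layered path graph]
A layered graph is a \emph{layered path graph} if $G_1$ has exactly one node, the \emph{leader}, and every layer is a disjoint union of path graphs.
\end{defin}

The nodes in $F:=V(G)\setminus V(G_1)$ are the \emph{followers}.
We assume throughout that $F\neq\emptyset$; with a single leader, this just says that $\lambda_2(L_G)$ exists.
For a follower $u$ in $G_i$, put
\begin{align*}
\Nd(u)&:=\{w\in V(G_{i-1})\mid (w,u)\in E(G)\},\\
\dd(u)&:=\#\Nd(u).
\end{align*}
The number $\dd(u)$ is the \emph{from-above degree} of $u$.

\subsection{Algebraic connectivity of layered graphs}

When the layers are undirected, let $\mathcal E$ be the set of unordered pairs of adjacent followers lying in a common layer.
For $x\in\R^F$, define
\begin{equation}\label{eq:q}
q(x):=\!\!\sum_{\{u,w\}\in\mathcal E}\!\!(x_u-x_w)^2+\sum_{u\in F}\bigl(\dd(u)-1\bigr)x_u^2 .
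\end{equation}

\begin{lem}\label{form}
Let $G$ be a layered graph with undirected layers and $\#V(G_1)=1$.
Then the eigenvalues of $L_G$ are real and nonnegative, and
\[
\lambda_2(L_G)=1+\min_{x\neq0}\frac{q(x)}{\|x\|^2}.
\]
\end{lem}

\begin{proof}
List the nodes layer by layer.
Then $L_G$ is block lower triangular, and its diagonal blocks are the $1\times1$ block $0$ and
\[
M_i:=L_{G_i}+\diag\bigl(\dd(u)\bigr)_{u\in V(G_i)},\quad 2\leq i\leq m.
\]
Its eigenvalues are therefore $0$ together with those of the symmetric matrix $M:=\diag(M_2,\dots,M_m)$.
Since $x^\top Mx=q(x)+\|x\|^2\geq0$, the latter are nonnegative.
Hence $\lambda_2(L_G)=\lambda_1(M)$, and Fact~\ref{rayleigh} gives the formula.
\end{proof}

\subsection{Algebraic connectivity of layered path graphs}

It remains to decide when $q$ takes a negative value.

\begin{thm}[Yoshise and Yamamoto {\cite[Theorem~12]{yy}}]\label{main}
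Suppose that a layered path graph $G$ satisfies
\begin{equation}\label{eq:cond}
\#\bigl(\Nd(u)\setminus\Nd(w)\bigr)\leq1
\end{equation}
for every edge $(u,w)$ inside a layer.
Then {\rm(a)} and {\rm(b)} are equivalent:
\begin{enumerate}
\item[\rm(a)] $0\leq\lambda_2(L_G)<1$;
\item[\rm(b)] $\dd(v)=0$ for some follower $v$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{form}, (a) holds if and only if $q(x)<0$ for some $x$.

\smallskip
\noindent\emph{``$\neg$(b) $\Rightarrow$ $\neg$(a)''}\quad
If $\dd(u)\geq1$ for all $u\in F$, every term of \eqref{eq:q} is nonnegative.

\smallskip
\noindent\emph{``(b) $\Rightarrow$ (a)''}\quad
Let $\dd(v)=0$, and let $S$ be the set of neighbors of $v$ in its own layer.
As $\Nd(v)=\emptyset$, condition \eqref{eq:cond} gives $\dd(u)\leq1$ for $u\in S$.
For $\eps>0$, define $x\in\R^F$ by
\begin{equation}\label{eq:x}
x_u:=\begin{cases}
2+\eps&\text{if }u=v,\\
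1+\eps&\text{if }u\in S,\\
\eps&\text{otherwise.}
\end{cases}
\end{equation}
Across a pair in $\mathcal E$, the value of $x$ changes by at most $1$, and it changes only if the pair meets $S$.
At most four pairs meet $S$, since $S$ has at most two nodes and each has at most two neighbors in its layer.
Thus the first sum in \eqref{eq:q} is at most $4$.
In the second sum, $v$ contributes $-(2+\eps)^2$, the nodes of $S$ contribute at most $0$, and the others contribute at most $D\eps^2$ in total, where $D:=\sum_{u\in F}\dd(u)$.
Therefore
\[
q(x)\leq4-(2+\eps)^2+D\eps^2\leq\eps(D\eps-4),
\]
which is negative for $\eps=1/(D+1)$.
\end{proof}

\begin{rem}
The proof uses only two properties of the layers: they are undirected, and each node has at most two neighbors in its layer.
Cycles may therefore be allowed as well as paths.
Also, \eqref{eq:cond} is used only on the edges entering $v$.
\end{rem}

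\begin{rem}\label{deletion}
In any layered path graph, the first nonempty layer of followers has $\dd\leq1$.
Its indicator vector has $q\leq0$, so $\lambda_2(L_G)\leq1$, which is the upper bound of \cite[Proposition~11]{yy}.
Deleting followers splits paths into paths and can only shrink the sets in \eqref{eq:cond}.
We thus recover the consequence drawn in \cite[Remark~13]{yy}: after some, but not all, followers are deleted from a graph as in Theorem~\ref{main}, the algebraic connectivity equals one if every remaining follower has a neighbor above it, and is smaller otherwise.
\end{rem}

\subsection{Size of the drop in algebraic connectivity}

The next result is not needed for Theorem~\ref{main}.
It uses \eqref{eq:cond} along a whole path to obtain a bound that does not depend on the graph.

\begin{prop}\label{gap}
Let $G$ be as in Theorem~\ref{main}.
If $\dd(v)=0$ for some follower $v$, then $\lambda_2(L_G)\leq14/15$.
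\end{prop}

\begin{proof}
Let $P$ be the component of $v$ in its layer, and let $k(u)$ be the distance from $v$ to $u$ along the path $P$.
By \eqref{eq:cond}, $\dd$ grows by at most one along an edge of $P$, so $\dd(u)\leq k(u)$.
Put $y_u:=2^{-k(u)}$ on $P$ and $y_u:=0$ at all other followers.

Match each edge of $P$ with its end $u$ farther from $v$.
The squared difference of $y$ across this edge is $y_u^2$, which cancels the term $-y_u^2$ in \eqref{eq:q}.
The only unmatched node of $P$ is $v$, and at most two nodes lie at each distance $k\geq1$.
Hence
\begin{align*}
q(y)&=-1+\sum_{u\in V(P)}\dd(u)\,4^{-k(u)}\\
&\leq-1+2\sum_{k\geq1}k\,4^{-k}=-\tfrac19,
\end{align*}
while $\|y\|^2\leq1+2\sum_{k\geq1}4^{-k}=\frac53$.
Lemma~\ref{form} now gives $\lambda_2(L_G)\leq1-\frac19\cdot\frac35=\frac{14}{15}$.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples have three layers.
The second layer is the path $a\leftrightarrow b$, and both of its nodes receive an edge from the leader.
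The third layer is a path $u_1\leftrightarrow\dots\leftrightarrow u_n$, and we abbreviate $x_{u_j}$ to $x_j$.

\subsection{Choice of the test vector}

Take $n=5$, and let $\Nd(u_1),\dots,\Nd(u_5)$ be
\[
\{a,b\},\quad\{a\},\quad\emptyset,\quad\{b\},\quad\{a,b\}.
\]
Condition \eqref{eq:cond} holds.
The vector \eqref{eq:x} centered at $u_3$ has
\[
q(x)=4-(2+\eps)^2+2\eps^2=\eps(\eps-4).
\]
This vanishes at $\eps=0$, so the shift by $\eps$ is what makes the inequality strict.

Indicator vectors, as used in \cite[Theorem~1]{grounded}, cannot detect the drop in this graph.
For a vector with entries in $\{0,1\}$, the only possible negative term of \eqref{eq:q} is $-x_3^2=-1$.
If it is present, then either an edge of the third layer contributes $1$, or $x_1=x_5=1$ and these two nodes contribute $2$.
In both cases $q(x)\geq0$.

\subsection{Role of the condition on adjacent nodes}

Take $n=3$, with $\Nd(u_1)=\Nd(u_3)=\{a,b\}$ and $\Nd(u_2)=\emptyset$.
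Then
\[
q(x)=(x_a-x_b)^2+\tfrac12(2x_1-x_2)^2+\tfrac12(2x_3-x_2)^2.
\]
By Lemma~\ref{form} and Remark~\ref{deletion}, $\lambda_2(L_G)=1$, although $\dd(u_2)=0$.
Theorem~\ref{main} therefore fails if the bound $1$ in \eqref{eq:cond} is replaced by $2$.

\section{Conclusions}\label{sec:conclusions}

The theorem of Yoshise and Yamamoto comes down to the sign of the quadratic form \eqref{eq:q}.
For a layered path graph satisfying \eqref{eq:cond}, this form is a sum of nonnegative terms when every follower has a neighbor in the layer above.
Otherwise it is negative at the vector \eqref{eq:x} for small $\eps$.
The algebraic connectivity equals one in the first case and is at most $14/15$ in the second; we have not tried to optimize this constant.

\end{document}
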